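\documentclass[11pt,reqno]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ep}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\normtwo}[1]{\lVert #1\rVert_2}
\newcommand{\normk}[1]{\lVert #1\rVert_{H^\kappa}}
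\newcommand{\diam}{\operatorname{diam}_\kappa}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\varepsilon}

\title[Sharp design-smoothness thresholds]{Sharp Design-Smoothness Thresholds for Adaptive Inference in Binary Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how smooth an unknown design density must be for honest adaptive
inference in random-design binary regression. The density is bounded above and
below and has H\"older smoothness $\gamma\ge0$. We show that a $t$-smooth
regression function can be tested against $s$-smooth alternatives at the
classical rate $n^{-2s/(4s+d)}$ if and only if $\gamma\ge s-t(4s+d)/(2d)$. For
every Sobolev loss $H^\kappa$, we find the exact value of $\gamma$ at which
honest confidence sets attain the known-design range of adaptation. No
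smoothness is needed for $\kappa=0$, as Aronow and Lopatto \cite{AL} proved. For
every $\kappa>0$ the threshold is positive in high dimension, and for the
gradient it can be positive as soon as $d=5$. The cause is a third barrier,
distinct from estimation and from testing a simple hypothesis. We find its exact
order when $t<1+\gamma$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and overview}

An honest adaptive confidence set must cover every function in a rough class,
and yet be small when the truth happens to be smooth. In the standard models its
best possible size is the larger of two quantities. One is the estimation rate
over the smooth class. The other is the rate for testing a single function
against the rough class \cite{RvdV,CaiLow,BullNickl}. This paper identifies when
an unknown covariate distribution invalidates that rule.

We observe $n$ independent copies of $(X,Y)\in[0,1]^d\times\{0,1\}$, where
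\begin{equation}\label{eq:model}
 X\sim g,\qquad \Pp(Y=1\mid X=x)=f(x).
\end{equation}
The design density $g$ is unknown and lies between two positive constants. The
size of a confidence set for $f$ is measured in the Sobolev norm $H^\kappa$. The
choice $\kappa=0$ is $L^2(dx)$ loss. The choice $\kappa=1$ also controls the
gradient of $f$, that is, the marginal effects of the covariates on the success
probability.

Suppose that coverage is required over an $s$-smooth class, with $s>\kappa$, and
that the truth is $t$-smooth, with $t\ge s$. The two classical quantities are
\begin{equation}\label{eq:classical}
 \eps_n(t)=n^{-(t-\kappa)/(2t+d)}
 \qquad\text{and}\qquad n^{-2(s-\kappa)/(4s+d)}.
\end{equation}
When $g$ is known, the diameter $\eps_n(t)$ is therefore attainable exactly for
\begin{equation}\label{eq:window}
 s\le t\le t_*:=s+\frac{d(s-\kappa)}{d+4\kappa}.
\end{equation}
For $\kappa=0$ this is the familiar range $[s,2s]$. We ask how much smoothness
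of an unknown $g$ is needed to preserve \eqref{eq:classical} and
\eqref{eq:window}.

\subsection{The unknown-design obstacle and our contribution}

Mukherjee and Sen \cite{MS} constructed adaptive $L^2$ confidence sets in the
model \eqref{eq:model}. They also tested $t$-smoothness against $s$-smoothness
at the rate $n^{-2s/(4s+d)}$, for every pair $s<t$. Both results assume that $g$
has smoothness greater than $2s$. They expected some such assumption to be
necessary and asked for the sharp one \cite[Section~3]{MS}.

Aronow and Lopatto \cite{AL} showed that $L^2$ confidence sets need no design
smoothness at all. Their method bounds the $L^2$ error of a pilot estimator up
to a constant factor. It also gives the classical testing rate when $t\ge2s$,
because the pilot error is then below that rate. It does not reveal the scales
at which the error sits. That information is needed for tests with $t<2s$, and
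for confidence sets in any norm stronger than $L^2$.

We show that for these problems design smoothness is necessary, and we find
exactly how much. Let $g$ have H\"older smoothness $\gamma$, and put
\begin{equation}\label{eq:threshold}
 \gamma_*(t)=s-\frac{t(4s+d)}{2d}.
\end{equation}
The classical testing rate holds if and only if $\gamma\ge\gamma_*(t)$. The
range \eqref{eq:window} survives if and only if $\gamma\ge\gamma_*(t_*)$. Both
statements hold for all smoothness indices and dimensions, and include the
boundary case with no logarithmic loss. The threshold $\gamma_*(t)$ is always
below $s/2$. The threshold $\gamma_*(t_*)$ is negative for $\kappa=0$, in
agreement with \cite{AL}, and it tends to $\kappa/2$ as $d\to\infty$.

Behind both thresholds is a new lower bound on the diameter,
\begin{equation}\label{eq:third}
 n^{-4(s-\kappa)/\{4s+d+2d(s-\gamma)/t\}}.
\end{equation}
For $t<1+\gamma$ we prove that the optimal diameter is the largest of the three
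rates in \eqref{eq:classical} and \eqref{eq:third}. A rough design changes
neither the estimation rate nor the rate for testing a simple hypothesis. Thus
\eqref{eq:third} is a separate obstruction.

\subsection{The key idea: groups of four observations}

The law of the data is linear in the pair $(g,fg)$. Let $g$ oscillate at a fine
scale $\delta$, with amplitude $\delta^\gamma$, on one part of a cube of side
$h\gg\delta$. Let $(f-p_0)g$, for a constant $p_0$, be a smooth bump with width
of order $h$, height $h^t$, and a random sign. If the bump avoids the oscillating
part, then $f$ is $t$-smooth. If the bump covers that part, then division by $g$
makes $f$ oscillate with amplitude $h^t\delta^\gamma$. This is as rough as the
$s$-smooth class allows when $h^t\delta^\gamma=\delta^s$.

The two cases differ only in the relative position of two features. Locating the
oscillation takes two covariates within distance $\delta$ of each other.
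Locating the bump takes two further observations in the same cube. There are
about $n^4h^{2d}\delta^d$ such groups of four, and each carries information of
order $\delta^{4s}$. Setting the product equal to one gives \eqref{eq:third}.

The upper bound uses the same geometry. We subtract from each response the
response of a neighbor within distance $h$. We then multiply two such
differences whose base points are within distance $\delta$. A determinant
identity removes the local polynomial trend beforehand, so that the construction
works at every smoothness level. The design density is never estimated.

\subsection{Related literature}

The $L^2$ theory of honest adaptive confidence sets was developed by Juditsky
and Lambert-Lacroix \cite{JLL}, Cai and Low \cite{CaiLow}, Robins and van der
Vaart \cite{RvdV}, and Bull and Nickl \cite{BullNickl}. Deo and Randrianarisoa
\cite{DR} showed how the range of adaptation changes under Wasserstein loss.
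Ingster and Sapatinas \cite{IS} treated simple hypotheses under a uniform random
design, and Carpentier \cite{Carpentier} studied tests of regularity in Gaussian
white noise. Chen, Christensen, and Kankanala \cite{CCK} gave adaptive confidence
bands for derivatives under an unknown design. Their bands rely on
self-similarity of $f$, which we do not assume.

The closest papers are \cite{MS} and \cite{AL}, and we keep their model and
regression classes. From \cite{AL} we take the decoupled cross-product, the
coercivity argument that we use when $\gamma=0$, and a least-squares risk bound.

Rough designs are known to slow the estimation of some scalar parameters. See
Aronow and Lopatto \cite{ALvar} for the residual variance, and Hou and Li
\cite{HouLi} for a conditional treatment effect at a point. Those papers and
Dobriban, Mukherjee, Robins, and Wang \cite{DMRW} combine close pairs with a
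polynomial correction at a coarser scale. Our residuals share this two-scale
form. Weighting an interpolant by a squared determinant is the device behind
volume sampling \cite{DW}. Our lower bound compares mixtures cell by cell, as in
Robins et al.\ \cite{RTLV}. Groups of four observations play a similar role in
conditional independence testing \cite{CDKS}.

\subsection{Model, function spaces, and main results}

Fix $d\ge1$, $0<s<\beta_+$, $\kappa,\gamma\in[0,s)$, $M>0$, $0<c<1<C$, and
$\Lambda>1$. These constants are known. Write $\X=[0,1]^d$. Let $\G_0$ be the set
of densities on $\X$ with $c\le g\le C$, and for $\gamma>0$ let
\[
 \G_\gamma=\{g\in\G_0:\norm g_{C^\gamma}\le\Lambda\}.
\]
Here $\norm\cdot_{C^\gamma}$ is the usual H\"older norm. For integer $\gamma$,
the derivatives of order $\gamma-1$ are Lipschitz. Nothing is lost by taking
$\gamma<s$, since all our thresholds are below $s/2$.

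Fix an integer $L>\beta_+$ and the boundary-corrected wavelet basis described in
Appendix~\ref{app:wavelets}. Let $P_j$, $j\ge J_0$, be the projections onto its
approximation spaces, and let $Q_j=P_{j+1}-P_j$. Define
\begin{align*}
 \norm F_{\mathbb B^t_{2,\infty}}
 &=2^{J_0t}\normtwo{P_{J_0}F}+\sup_{j\ge J_0}2^{jt}\normtwo{Q_jF},\\
 \normk F^2&=\normtwo{P_{J_0}F}^2+\sum_{j\ge J_0}2^{2j\kappa}\normtwo{Q_jF}^2 .
\end{align*}
These are equivalent to the usual Besov and Sobolev norms. We write $\diam$ for
diameter in $H^\kappa$ and $\dist_2$ for distance in $L^2(dx)$. The regression
classes are
\[
 \B_t(M)=\{F:\norm F_{\mathbb B^t_{2,\infty}}\le M\},\qquad
 \F_t(M)=\{f\in\B_t(M):0\le f\le1\},
\]
and they decrease as $t$ increases. Random sets $C_n$ are called \emph{honest}
at level $1-\alpha$ if
\[
 \liminf_{n\to\infty}\ \inf_{f\in\F_s(M),\,g\in\G_\gamma}
 \Pp_{f,g}(f\in C_n)\ge1-\alpha .
\]

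Our rates are expressed through three length scales:
\begin{equation}\label{eq:scales}
\begin{gathered}
 \delta_n^\circ=n^{-2/(4s+d)},\qquad
 \delta_n(t)=\max\bigl\{\delta_n^\circ,\ n^{-4/\{4s+d+2d(s-\gamma)/t\}}\bigr\},\\
 \bar\delta_n(t)=\max\bigl\{\delta_n^\circ,\ n^{-t/\{d(s-\gamma)\}}\bigr\}.
\end{gathered}
\end{equation}
The condition $\gamma\ge\gamma_*(t)$ is the same as $2d(s-\gamma)/t\le4s+d$.
Hence
\begin{equation}\label{eq:dichotomy}
\begin{aligned}
 \delta_n^\circ=\delta_n(t)=\bar\delta_n(t)&\qquad\text{if }\gamma\ge\gamma_*(t),\\
 \delta_n^\circ\ll\delta_n(t)\ll\bar\delta_n(t)&\qquad\text{if }\gamma<\gamma_*(t),
\end{aligned}
\end{equation}
and the gaps in the second line are powers of $n$.

\begin{theorem}[Confidence sets]\label{thm:main}
Let $0<\alpha,\alpha'<1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that $2\alpha+\alpha'<1$. For every $t\in[s,\beta_+]$ there is
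$c_0>0$ such that all sets $C_n$ that are honest at level $1-\alpha$ satisfy
\[
 \liminf_{n\to\infty}\ \sup_{f\in\F_t(M),\,g\in\G_\gamma}
 \Pp_{f,g}\bigl\{\diam(C_n)\ge c_0\bigl(\eps_n(t)+\delta_n(t)^{s-\kappa}\bigr)\bigr\}>\alpha'.
\]
\item There are sets $C_n$, honest at level $1-\alpha$, and $K<\infty$ such that
\[
 \limsup_{n\to\infty}\ \sup_{t\in[s,\beta_+]}\ \sup_{f\in\F_t(M),\,g\in\G_\gamma}
 \Pp_{f,g}\bigl\{\diam(C_n)>K\bigl(\eps_n(t)+\bar\delta_n(t)^{s-\kappa}\bigr)\bigr\}\le\alpha'.
\]
\item If $\beta_+<1+\gamma$, then \textup{(ii)} holds with $\delta_n(t)$ in place
of $\bar\delta_n(t)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:threshold}
Let $2\alpha+\alpha'<1$ and $\beta_+\ge t_*$. Honest sets that have diameter
$O(\eps_n(t))$ for every $t\in[s,t_*]$, in the sense of
Theorem~\ref{thm:main}\textup{(ii)}, exist if and only if
\begin{equation}\label{eq:cs-threshold}
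 \gamma\ \ge\ \gamma_*(t_*)=\frac{\kappa(d^2-16s^2)-8ds(s-\kappa)}{2d(d+4\kappa)}.
\end{equation}
\end{corollary}

For $\kappa=1$, the right side of \eqref{eq:cs-threshold} is positive when
$s=1.1$ and $d\ge5$, and when $s=2$ and $d\ge20$.

For the testing problem, define the risk of a test $\phi$ by
\[
 \mathcal R_t(\phi;M',\rho)=
 \sup_{f\in\F_t(M),\,g\in\G_\gamma}\Pp_{f,g}(\phi=1)
 +\sup_{\substack{f\in\F_s(M),\,g\in\G_\gamma\\ \dist_2(f,\B_t(M'))\ge\rho}}
 \Pp_{f,g}(\phi=0).
\]

\begin{theorem}[Tests of regularity]\label{thm:test}
Let $t\in(s,\beta_+]$ and $0<\alpha<1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $M'\ge M$ there is $c_0>0$ such that
$\liminf_n\inf_\phi\mathcal R_t(\phi;M',c_0\delta_n(t)^s)\ge1-\alpha$.
\item There are $M'\ge M$, $K<\infty$, and tests $\phi_n$ such that
$\limsup_n\mathcal R_t(\phi_n;M',K\bar\delta_n(t)^s)\le\alpha$. If $t<1+\gamma$,
the same holds with $\delta_n(t)$ in place of $\bar\delta_n(t)$.
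\end{enumerate}
In particular, the separation rate $n^{-2s/(4s+d)}$ is attainable if and only if
$\gamma\ge\gamma_*(t)$.
\end{theorem}

\begin{remark}
In Theorem~\ref{thm:test}(ii), separation is measured from a ball enlarged by a
constant factor. This makes the problem independent of the choice among
equivalent Besov norms, and it is the version that confidence sets require. The
formulation in \cite{MS} has $M'=M$ and Besov design classes, which contain
H\"older classes. Our lower bound applies to that formulation too. We do not
claim the upper bound for it.
\end{remark}

\begin{remark}\label{rem:scope}
The theorems determine the optimal order whenever $\gamma\ge\gamma_*(t)$ or
$t<1+\gamma$; in the second case take $\beta_+=t$. If $\gamma<\gamma_*(t)$ and
$t\ge1+\gamma$, they only place the critical scale between $\delta_n(t)$ and
$\bar\delta_n(t)$, and its exact order remains open. This does not affect either
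threshold. Section~\ref{sec:gradient} narrows the gap for the gradient.
\end{remark}

\begin{remark}
Over the whole class $\G_0$, the estimation rate $\eps_n(t)$ is attained by the
projected least-squares estimator of Section~\ref{sec:assembly}. A simple
hypothesis can be tested over $\G_0$ at the second rate in \eqref{eq:classical},
by \cite[Lemmas~2.2 and~2.3]{AL} and interpolation between $L^2$ and
$\mathbb B^s_{2,\infty}$. So neither classical problem detects the barrier
\eqref{eq:third}. The barrier also disappears if $g$ is rough but known; see
Remark~\ref{rem:known}.
\end{remark}

\subsection{Proof ideas and organization}

All upper bounds follow from one family of tests, which certify that the wavelet
tails of $f$ are small. Section~\ref{sec:construction} states their properties
and deduces the upper bounds and Corollary~\ref{cor:threshold}.
Section~\ref{sec:residuals} constructs the local residuals and bounds their bias
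and variance. Section~\ref{sec:test-proof} builds the tests from them.
Section~\ref{sec:sharpness} proves the lower bounds.

\subsection{Conventions}

The constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on the fixed
parameters and the basis. They do not depend on $n$, $f$, $g$, resolution
levels, or $t\in[s,\beta_+]$. We always take $n$ sufficiently large, uniformly
in the same sense. We write $\norm\cdot_E$ for the norm of $L^2(E,dx)$, $|E|$
for volume, and $|\mu|$ for the Euclidean norm of a vector. The space of
polynomials of total degree at most $r$ is $\Pc_r$. For a confidence set, the
diameter and the events $\{f\in C_n\}$ are assumed measurable.

\section{Construction and proof of the upper bounds}\label{sec:construction}

In this section and in Section~\ref{sec:test-proof}, $\delta=\delta(t)$ denotes
$\bar\delta_n(t)$. If $\beta_+<1+\gamma$, it may instead denote $\delta_n(t)$
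throughout. The same arguments cover both choices.

\subsection{A test of the wavelet tails}

For $f\in\F_s(M)$, put
\begin{equation}\label{eq:N}
 \Nc_t(f)=\sup_{j\ge J_0}\frac{\normtwo{f-P_jf}}{2^{-jt}+\delta(t)^s}.
\end{equation}
The next proposition is proved in Section~\ref{sec:test-proof}.

\begin{proposition}\label{prop:test}
For every $0<\zeta<1$ there is $A<\infty$ with the following property. For each
$t\in[s,\beta_+]$ there is a test $\phi_t$, based on the first
$\lfloor n/2\rfloor$ observations, such that for all $g\in\G_\gamma$,
\begin{align}
 \Pp_{f,g}(\phi_t=1)&\le\zeta &&\text{if }f\in\F_t(M),\label{eq:type1}\\
 \Pp_{f,g}(\phi_t=0)&\le A\,\Nc_t(f)^{-2} &&\text{if }f\in\F_s(M).\label{eq:type2}
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:test}\textup{(ii)}]
We may take $\beta_+=t$. Set $\zeta=\alpha/2$ and choose $N_0$ with
$AN_0^{-2}\le\alpha/2$. Let $j$ be the largest integer with
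$2^{-jt}\ge\delta^s$. If $\Nc_t(f)\le N_0$, then $\normtwo{Q_if}\le2N_02^{-it}$
for $i<j$. Therefore
\[
 P_jf\in\B_t(2^{J_0t}+2N_0),\qquad \normtwo{f-P_jf}\le(2^t+1)N_0\delta^s .
\]
Take $M'=\max\{M,2^{J_0t}+2N_0\}$ and $K=(2^t+2)N_0$. Every alternative then has
$\Nc_t(f)>N_0$, so $\phi_t$ has risk at most $\alpha$.
\end{proof}

\subsection{Assembly of the confidence set}\label{sec:assembly}

The center is computed from the last $m=\lfloor n/2\rfloor$ observations. Let
$\widehat f_j$ be the clipped level-$j$ least-squares estimator of \cite{AL}. By
\cite[Lemma~3.2]{AL}, if $f\in\F_s(M)$, $g\in\G_0$, and $2^j\le m^{1/(2s+d)}$,
then its squared $L^2(g)$ risk is at most a constant times
$\norm{f-P_jf}_{L^2(g)}^2+2^{jd}/m+2^{jd}\exp(-c_1m2^{-jd})$, for some $c_1>0$.
The last term is negligible, so
\begin{equation}\label{eq:ls}
 \Ep\normtwo{\widehat f_j-f}^2\lesssim\normtwo{f-P_jf}^2+2^{jd}/n .
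\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)} and \textup{(iii)}]
The function $r(t)=\max\{\eps_n(t),\delta(t)^{s-\kappa}\}$ is continuous and
nonincreasing. Consider the integers $k\ge0$ for which $r_k:=2^{-k}r(s)$ is at
least $r(\beta_+)$. Let $t_k$ be the smallest $t\ge s$ with $r(t)=r_k$, and put
\[
 j_k=\Bigl\lfloor\frac{\log_2m}{2t_k+d}\Bigr\rfloor,\qquad
 b_k=\normk{f-P_{j_k}f}.
\]
Apply Proposition~\ref{prop:test} with $\zeta=\alpha'$. Let $\widehat k$ be the
largest $k\ge1$ with $\phi_{t_k}=0$, and let $\widehat k=0$ if there is none.
Define
\[
 C_n=\bigl\{F:\normk{F-P_{j_{\widehat k}}\widehat f_{j_{\widehat k}}}
 \le K_1r_{\widehat k}\bigr\},
\]
where $K_1$ is chosen below.

We first prove coverage. Let $f\in\F_s(M)$. Then $b_0\lesssim\eps_n(s)\le r_0$.
Moreover,
\begin{equation}\label{eq:bk}
 b_k\lesssim\{1+\Nc_{t_k}(f)\}\,r_k .
\end{equation}
For $\kappa=0$ this follows directly from \eqref{eq:N}. For $\kappa>0$, bound
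$\normtwo{Q_jf}$ by \eqref{eq:N} when $2^{-j}\ge\delta(t_k)$ and by $M2^{-js}$
otherwise, and sum the resulting geometric series.

For a large constant $B$, \eqref{eq:type2} and \eqref{eq:bk} give
\[
 \Pp(b_{\widehat k}>Br_{\widehat k})
 \le\sum_{k\ge1:\,b_k>Br_k}\Pp(\phi_{t_k}=0)
 \lesssim A\sum_{k:\,b_k>Br_k}(r_k/b_k)^2\lesssim AB^{-2}.
\]
The last step holds because $b_k$ is nondecreasing in $k$, so that $r_k/b_k$ is
at least halved at each step. Fix $B$ so that this probability is at most
$\alpha/2$.

Next,
$\normk{f-P_{j_k}\widehat f_{j_k}}\le b_k+2^{j_k\kappa}\normtwo{\widehat f_{j_k}-f}$.
Since $2^{j_k\kappa}\normtwo{f-P_{j_k}f}\le b_k$, \eqref{eq:ls} shows that the
second moment of this quantity is $O(b_k^2+r_k^2)$. The estimators are
independent of $\widehat k$. By Markov's inequality conditional on $\widehat k$,
we can choose $K_1$ so that
$\Pp(f\notin C_n,\ b_{\widehat k}\le Br_{\widehat k})\le\alpha/2$. This proves
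honesty.

For the diameter, let $f\in\F_t(M)$, and let $k$ be the largest index with
$t_k\le t$. Then $f\in\F_{t_k}(M)$ and $r_k\le2r(t)$. By \eqref{eq:type1}, we
have $\widehat k\ge k$ with probability at least $1-\alpha'$. On that event
$\diam(C_n)\le4K_1r(t)$.
\end{proof}

\subsection{The threshold for full adaptation}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
By the definition of $t_*$, we have $(\delta_n^\circ)^{s-\kappa}\le\eps_n(t)$ for
$t\le t_*$, with equality at $t_*$. If $\gamma<\gamma_*(t_*)$, then
$\delta_n(t_*)^{s-\kappa}\gg\eps_n(t_*)$ by \eqref{eq:dichotomy}, and
Theorem~\ref{thm:main}(i) rules out adaptation.

Now let $\gamma\ge\gamma_*(t_*)$. By Theorem~\ref{thm:main}(ii), it suffices to
show that $n^{-t(s-\kappa)/\{d(s-\gamma)\}}\le\eps_n(t)$ on $[s,t_*]$. This is
the inequality
\[
 s-\gamma\le G(t):=\frac{t(2t+d)(s-\kappa)}{d(t-\kappa)}.
\]
It holds wherever $G(t)\ge s$. It also holds at $t_*$, since
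$G(t_*)=s-\gamma_*(t_*)$. The condition $G(t)<s$ is equivalent to
$2t^2(s-\kappa)<d\kappa(t-s)$. As $t-s\le s-\kappa$, it forces $2t^2<d\kappa$,
and then
\[
 \frac{G'(t)}{G(t)}=\frac2{2t+d}-\frac\kappa{t(t-\kappa)}<0 .
\]
Once $G$ falls below $s$, it therefore decreases all the way to $t_*$. At such
points $G(t)\ge G(t_*)\ge s-\gamma$.
\end{proof}

\section{Local residuals}\label{sec:residuals}

\subsection{Cubes and oscillations}

Let $\Uc_j$ be the family of cubes in $\X$ with side $R_02^{-j}$ and vertices in
$2^{-j}\mathbb Z^d$. The integer $R_0$ is fixed in Appendix~\ref{app:wavelets}.
Each family has bounded overlap. For each $U\in\Uc_j$ with $j>J_0$, fix a parent
in $\Uc_{j-1}$ that contains $U$. This defines an ancestor of $U$ at every
coarser level. Let $\pi_U$ be the $L^2(U)$ projection of $f$ onto $\Pc_L$, and
define the seminorms
\[
 \omega_j(F)^2=\sum_{U\in\Uc_j}\ \inf_{p\in\Pc_L}\norm{F-p}_U^2 .
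\]
We abbreviate $\omega_j(f)$ to $\omega_j$. Lemma~\ref{lem:wavelet} compares these
seminorms with wavelet coefficients. Finally, put
\[
 \lambda=n^{-1/d},\qquad i_n=\lfloor\log_2(1/\lambda)\rfloor .
\]
Thus $\lambda$ is the typical spacing of the covariates.

\subsection{Removing the polynomial trend}

Let $N=\dim\Pc_L$ and let $E\subset\X$ be a cube. Consider the monomials of
degree at most $L$ in the coordinates that map $E$ onto $[0,1]^d$. Let $\Delta$
be the determinant of their values at $x_1,\dots,x_N$, and let $\Delta_l(x)$ be
the same determinant with $x_l$ replaced by $x$. For $z=(x,y)$ with $x\in E$ and
$z_l=(x_l,y_l)$, set
\[
 R_E(z;z_1,\dots,z_N)=
 \Delta\Bigl\{y\Delta-\sum_{l=1}^Ny_l\Delta_l(x)\Bigr\}
 \prod_{l=1}^N\frac{\1_E(x_l)}{|E|}.
\]
This is an interpolation residual multiplied by $\Delta^2$. The factor in front
of the product is bounded, however degenerate the points are. For independent
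observations $Z=(X,Y),Z_1,\dots,Z_N$, let
\[
 v_E(x)=\Ep\{R_E(Z;Z_1,\dots,Z_N)\mid X=x\},\qquad x\in E.
\]

\begin{lemma}\label{lem:outer}
For $g\in\G_0$ we have $v_E=w_Ef-p_E$, where $w_E\asymp1$ is a number and
$p_E\in\Pc_L$. Moreover, $\norm{v_E}_E\lesssim\norm{f-\pi_E}_E$.
\end{lemma}

\begin{proof}
The representation holds with
\[
 w_E=\int_{E^N}\Delta^2\prod_k\frac{g(x_k)\,dx_k}{|E|},\qquad
 p_E(x)=\sum_l\int_{E^N}f(x_l)\,\Delta\,\Delta_l(x)\prod_k\frac{g(x_k)\,dx_k}{|E|}.
\]
Rescaling to the unit cube and using $c\le g\le C$ gives $w_E\asymp1$ and
$\sup_E|p_E|\lesssim|E|^{-1}\int_E|f|$. The linear map $f\mapsto v_E$ is
therefore uniformly bounded on $L^2(E)$. By Cramer's rule it vanishes on
$\Pc_L$. Apply it to $f-\pi_E$.
\end{proof}

\subsection{Differencing with one neighbor}

A cube much smaller than $\lambda$ rarely contains $N$ extra observations. Below
that scale we use only one. For $U\in\Uc_i$, let $\widehat U$ be its ancestor at
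level $i\wedge i_n$. Let $\Pi_U$ be the $L^2(U)$ projection onto $\Pc_{2L}$ if
$\gamma>0$, and onto the constants if $\gamma=0$. Its kernel satisfies
$|K_U(x,x')|\lesssim\1_U(x)\1_U(x')/|U|$. For $x\in U$, define
\begin{equation}\label{eq:u}
\begin{aligned}
 u_U(x)&=\int K_U(x,x')\{v_{\widehat U}(x)-v_{\widehat U}(x')\}g(x')\,dx'\\
 &=v_{\widehat U}(x)\,\Pi_Ug(x)-\Pi_U(gv_{\widehat U})(x),
\end{aligned}
\end{equation}
and put $e_i^2=\sum_{U\in\Uc_i}\norm{u_U}_U^2$.

\begin{lemma}\label{lem:bias}
For $g\in\G_\gamma$ and $i\ge J_0$,
\[
 e_i\lesssim\omega_i+2^{-i\gamma}\sum_{b=i\wedge i_n}^i2^{b-i}\omega_b .
\]
\end{lemma}

\begin{proof}
Let $\tilde v_U$ be $v_{\widehat U}$ minus its average over $U$. Subtracting a
constant does not change \eqref{eq:u}, so
\[
 u_U=(\Pi_Ug-g)\tilde v_U+\{g\tilde v_U-\Pi_U(g\tilde v_U)\}.
\]
We claim that
\begin{equation}\label{eq:u-local}
 \norm{u_U}_U\lesssim\norm{f-\pi_U}_U+2^{-i\gamma}\norm{\tilde v_U}_U .
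\end{equation}
For $\gamma=0$ this follows from $g\le C$. For $\gamma>0$, take a Taylor
polynomial $g_0\in\Pc_L$ with $\sup_U|g-g_0|\lesssim2^{-i\gamma}$. The kernel
bound gives
\begin{equation}\label{eq:Pig}
 \sup_U|\Pi_Ug-g|\lesssim2^{-i\gamma}.
\end{equation}
Let $p$ be the projection of $\tilde v_U$ onto $\Pc_L$. Then
$\tilde v_U-p=w_{\widehat U}(f-\pi_U)$ and $g_0p\in\Pc_{2L}$. Since
$g\tilde v_U-g_0p=g(\tilde v_U-p)+(g-g_0)p$, the claim follows.

It remains to sum the squares of $\norm{\tilde v_U}_U$. Put $a=i\wedge i_n$, and
let $U=U_i\subset\dots\subset U_a=\widehat U$ be the chain of ancestors. With
$w=w_{\widehat U}$,
\[
 v_{\widehat U}=w(f-\pi_U)+\sum_{b=a+1}^iw(\pi_{U_b}-\pi_{U_{b-1}})
 +(w\pi_{\widehat U}-p_{\widehat U}).
\]
Denote the term with index $b$ by $q_{U_b}$ and the last term by $q_{U_a}$. Each
is a polynomial determined by the indicated cube. The triangle inequality and
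Lemma~\ref{lem:outer} give
\[
 \sum_{E\in\Uc_b}\norm{q_E}_E^2\lesssim\omega_b^2+\omega_{b-1}^2\quad(b>a),\qquad
 \sum_{E\in\Uc_a}\norm{q_E}_E^2\lesssim\omega_a^2 .
\]
For $E\in\Uc_b$, Poincar\'e's inequality and equivalence of norms on $\Pc_L$
give
\[
 \sum_{U\in\Uc_i,\,U\subset E}\ \inf_{c'\in\mathbb R}\norm{q_E-c'}_U^2
 \lesssim2^{-2i}\norm{\nabla q_E}_E^2\lesssim2^{2(b-i)}\norm{q_E}_E^2 .
\]
Minkowski's inequality now yields
$(\sum_U\norm{\tilde v_U}_U^2)^{1/2}\lesssim\sum_{b=a}^i2^{b-i}\omega_b$. Combine
this with \eqref{eq:u-local}.
\end{proof}

\subsection{The cross-product bound}

A \emph{system at level $i$} is an indexed family of $D$ functions $\varphi$,
each assigned to a cube $U(\varphi)\in\Uc_i$ that contains its support, such that
the functions assigned to any one cube are orthonormal. Its moment vector $\mu$
and noise level $\nu$ are defined by
\begin{equation}\label{eq:mu-nu}
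 \mu=\bigl(\ip{gu_{U(\varphi)}}{\varphi}\bigr)_\varphi,\qquad
 \nu^2=\sqrt D\,\max\{n^{-1},n^{-2}2^{id}\}.
\end{equation}

\begin{lemma}\label{lem:cross}
For each system there is a statistic $T$, based on the first
$\lfloor n/2\rfloor$ observations, such that for all $0\le f\le1$, $g\in\G_0$,
and $y\ge\nu$,
\begin{align*}
 \Pp(T>y^2)&\lesssim\nu^2/y^2&&\text{if }|\mu|\le y/2,\\
 \Pp(T\le y^2)&\lesssim\nu^2/|\mu|^2&&\text{if }|\mu|\ge2y.
\end{align*}
\end{lemma}

\begin{proof}
Take $N+2$ disjoint blocks, each of size $\ell=\lfloor n/(4N+8)\rfloor$. With
$U=U(\varphi)$, let $\widehat\mu_\varphi$ be the average of
\[
 \varphi(x)K_U(x,x')
 \{R_{\widehat U}(z;z_1,\dots,z_N)-R_{\widehat U}(z';z_1,\dots,z_N)\}
\]
as $z,z',z_1,\dots,z_N$ range over their respective blocks. The expression is
zero unless $x,x'\in U$. By \eqref{eq:u}, $\Ep\widehat\mu=\mu$. We claim that
the covariance matrix $\Sigma$ of $\widehat\mu$ satisfies
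\begin{equation}\label{eq:cov}
 \norm\Sigma_{\rm op}\lesssim\max\{n^{-1},n^{-2}2^{id}\}.
\end{equation}

For a unit vector $\theta$, put $F_U=\sum_{U(\varphi)=U}\theta_\varphi\varphi$,
so that $\sum_U\normtwo{F_U}^2=1$. The kernel $H$ of $\theta^\top\widehat\mu$
obeys
\[
 |H|\lesssim\sum_U|F_U(x)|\frac{\1_U(x')}{|U|}
 \prod_{l=1}^N\frac{\1_{\widehat U}(x_l)}{|\widehat U|}.
\]
The Hoeffding decomposition gives
\[
 \Var(\theta^\top\widehat\mu)\le\sum_{S\ne\varnothing}\ell^{-|S|}V_S,\qquad
 V_S=\Ep\{\Ep(H\mid Z_S)^2\},
\]
where $S$ ranges over subsets of the $N+2$ arguments. Suppose that $S$ contains
$k$ of $z_1,\dots,z_N$. Integrating out $x'$ or an $x_l$ in the bound for $H$
gives a bounded factor. Integrating out $x$ gives
$O(|U|^{1/2}\normtwo{F_U})$.

If $S$ contains $z$ or $z'$, the terms indexed by $U$ have bounded overlap. Hence
$V_S\lesssim|\widehat U|^{-k}$ if $S$ contains exactly one of $z,z'$, and
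$V_S\lesssim|U|^{-1}|\widehat U|^{-k}$ if it contains both. If $S$ contains
neither, group the cubes by their ancestor. The Cauchy--Schwarz inequality and
the bound $\sum_{U:\widehat U=E}|U|\lesssim|E|$ then give
$V_S\lesssim|\widehat U|^{1-k}$, where now $k\ge1$. Since
$\ell|\widehat U|\gtrsim1$, the three cases contribute $O(n^{-1})$,
$O(n^{-2}|U|^{-1})$, and $O(n^{-1})$. This proves \eqref{eq:cov}.

Compute an independent copy $\widehat\mu'$ from $N+2$ further blocks, and let
$T=\ip{\widehat\mu}{\widehat\mu'}$. Then $\Ep T=|\mu|^2$ and
\[
 \Var T=2\mu^\top\Sigma\mu+\operatorname{tr}(\Sigma^2)\lesssim\nu^2|\mu|^2+\nu^4 .
\]
Both assertions follow from Chebyshev's inequality.
\end{proof}

\section{Proof of the test bounds}\label{sec:test-proof}

This section proves Proposition~\ref{prop:test}.

\subsection{Scales and a reduction}

Put
\[
 h=\min\{\lambda,\delta^{(s-\gamma)/t}\},\qquad J=\lceil\log_2(1/\delta)\rceil .
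\]
If $\delta=\bar\delta_n(t)$, then $h=\lambda$. So $h<\lambda$ can occur only when
$\beta_+<1+\gamma$. We have
\begin{equation}\label{eq:balance}
 h^t\delta^\gamma\le\delta^s,\qquad n^{-2}h^{-d}\delta^{-d/2}\le\delta^{2s}.
\end{equation}
The second inequality follows from $\delta\ge\delta_n^\circ$ if $h=\lambda$, and
from $\delta\ge\delta_n(t)$ otherwise. Note also that $n^{-1}\le n^{-2}h^{-d}$.

We use Lemma~\ref{lem:bias} in the following form. Suppose that
\begin{equation}\label{eq:envelope}
 \omega_b\le B(2^{-bt}+\varrho)\qquad\text{for all }b\ge J_0,
\end{equation}
where $B,\varrho\ge0$. Then
\begin{equation}\label{eq:e-bound}
 e_i\lesssim B\bigl(2^{-it}+\varrho+\lambda^{t+\gamma}\1\{i>i_n,\ h=\lambda\}\bigr).
\end{equation}
The contribution of $\varrho$ is a geometric sum, and the case $i\le i_n$ is
immediate. If $i>i_n$ and $h=\lambda$, use $2^{-i\gamma}\le\lambda^\gamma$ and
$2^{-bt}\lesssim\lambda^t$ for $b\ge i_n$. If $h<\lambda$, then
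$\beta_+<1+\gamma$, and
\[
 2^{-i\gamma}\sum_{b=i_n}^i2^{b-i}2^{-bt}
 \le2^{-it}\sum_{b\le i}2^{(i-b)(t-1-\gamma)}\lesssim2^{-it}.
\]

We shall construct finitely many systems, with moment vectors $\mu_j$ and noise
levels $\nu_j$, and deterministic numbers $\tau_j>0$, such that for
$g\in\G_\gamma$:
\begin{enumerate}[label=(\alph*)]
\item $|\mu_j|\lesssim\tau_j$ for every $j$, if $f\in\F_t(M)$;
\item $\Nc_t(f)\lesssim1+\max_j|\mu_j|/\tau_j$, if $f\in\F_s(M)$;
\item $\sum_j\nu_j^2/\tau_j^2\lesssim1$.
\end{enumerate}
These properties imply the proposition. Let $T_j$ be the statistics of
Lemma~\ref{lem:cross}, and let $\phi_t$ reject if $T_j>A_0^2\tau_j^2$ for some
$j$. For large $A_0$, (a) and (c) bound the type I error by $O(A_0^{-2})$, which
gives \eqref{eq:type1}. Suppose next that $\Nc_t(f)$ exceeds a large multiple of
$A_0$. By (b), some $j$ has $|\mu_j|\gtrsim\Nc_t(f)\tau_j$ and
$|\mu_j|\ge2A_0\tau_j$. Then
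$\Pp(\phi_t=0)\lesssim\nu_j^2/|\mu_j|^2\lesssim\Nc_t(f)^{-2}$. For smaller values
of $\Nc_t(f)$, \eqref{eq:type2} holds once $A$ is large enough.

\subsection{No design smoothness}\label{sec:rough}

Let $\gamma=0$. Put $\tau_i=2^{-it}$, and let $i^*$ be the largest $i$ with
$\tau_i\ge\delta^s$. Then $2^{-i^*}\ge\delta^{s/t}\ge\max\{\delta,h\}$. In
particular $i^*\le J$, and $i^*\le i_n$ if $h=\lambda$.

Let $S_J$ be the projection onto the functions that belong to $\Pc_L$ on each
dyadic cube of side $2^{-J}$. For $J_0\le i\le i^*$, form a system at level $i$
by assigning to each $U\in\Uc_i$ an orthonormal basis of the functions of this
kind supported in $U$. It has $D\lesssim2^{Jd}$, and
$|\mu_i|^2=\sum_U\norm{S_J(gu_U)}_U^2$. By \eqref{eq:balance},
$\nu_i\lesssim\delta^s$, which gives (c). For $f\in\F_t(M)$,
Lemma~\ref{lem:wavelet} and \eqref{eq:e-bound} give
$|\mu_i|\le Ce_i\lesssim\tau_i$, which is (a).

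For (b) we use the coercivity argument of \cite{AL}. Since $\Pi_Ug$ is a constant
in $[c,C]$, the function $u=u_U$ equals $w(f-p)$ for some $w\asymp1$ and
$p\in\Pc_L$. Pairing $S_J(gu)$ with $S_Ju$ shows that
\[
 \norm{S_J(gu)}_U\ge c\norm{S_Ju}_U-C\norm{u-S_Ju}_U .
\]
It follows that
$\norm{f-\pi_U}_U\lesssim\norm u_U\lesssim\norm{S_J(gu)}_U+\norm{f-S_Jf}_U$. Sum
the squares over $U$, and use
$\normtwo{f-S_Jf}\lesssim\omega_J\lesssim\delta^s$. With
Lemma~\ref{lem:wavelet}, we obtain
\[
 \normtwo{f-P_if}\lesssim\omega_i\lesssim|\mu_i|+\delta^s,\qquad i\le i^*.
\]
The tails beyond level $i^*$ are no larger than the tail at $i^*$, and
$\tau_{i^*}\lesssim\delta^s$. This proves (b).

\subsection{Positive design smoothness}\label{sec:smooth}

Let $\gamma>0$, and put $\bar\gamma=\gamma\wedge1$ and $\vartheta=(1/2-s/d)_+$.
We now test each wavelet level separately. Levels coarser than $J$ have less
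noise, so they can use a closer neighbor. For $j\le J$, define
\[
 i(j)=\min\bigl\{j,\ \lfloor\log_2(1/h)+\vartheta(J-j)\rfloor\bigr\}\ \ge\ j\wedge i_n .
\]
For every level-$j$ wavelet $\psi$, choose a cube $I(\psi)\in\Uc_j$ containing
its support, and assign $\psi$ to the ancestor $U(\psi)$ of $I(\psi)$ at level
$i(j)$. This gives a system with $D\asymp2^{jd}$. We use these systems for
$j_1\le j\le J$, and for all $j\ge J_0$ we set
\[
 \tau_j=2^{-jt}+K_0\delta^s2^{-\eta|J-j|}.
\]
Here
\[
 \eta=\min\Bigl\{\frac{(1/2-\vartheta)d}4,\ \frac{s^2}d,\ \frac{4s\gamma}d,\
 \frac{s\bar\gamma}{2\beta_+}\Bigr\}\in(0,s),
\]
and the constants $K_0\ge1$ and $j_1$ are chosen below, in that order. By
\eqref{eq:balance},
\[
 \nu_j^2\lesssim2^{jd/2}n^{-2}h^{-d}2^{\vartheta d(J-j)}
 \lesssim\delta^{2s}2^{-4\eta(J-j)},
\]
and (c) follows.

The next lemma shows that $\mu_j$ is comparable to the vector of wavelet
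coefficients of $f$, up to a controlled error.

\begin{lemma}\label{lem:compare}
Let $\Ec_j=2^{-j\bar\gamma}\omega_j+2^{-j\gamma}e_{i(j)}$. If $j_1$ is large
enough, then for $j_1\le j\le J$,
\[
 |\mu_j|\lesssim\normtwo{Q_jf}+\Ec_j,\qquad \normtwo{Q_jf}\lesssim|\mu_j|+\Ec_j ,
\]
with constants that do not depend on $j_1$.
\end{lemma}

\begin{proof}
Fix $\psi$, and write $I=I(\psi)$, $U=U(\psi)$, $i=i(j)$, and
$w=w_{\widehat U}$. By \eqref{eq:u} and Lemma~\ref{lem:outer},
\[
 u_U=w\,(\Pi_Ug)(f-\pi_I)+q
\]
for some $q\in\Pc_{3L}$. In particular
$\norm q_I\lesssim\norm{u_U}_I+\norm{f-\pi_I}_I$. The wavelet $\psi$ is
orthogonal to $\Pc_{4L}$. Subtracting a Taylor polynomial of $g$ on $I$ therefore
gives $|\ip{gq}\psi|\lesssim2^{-j\gamma}\norm q_I$.

On $U$, the polynomial $\Pi_Ug$ is within $O(2^{-i\bar\gamma})$ of a constant, so
its gradient is $O(2^{i(1-\bar\gamma)})$. Since $i\le j$, the function
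$wg\,\Pi_Ug$ varies by $O(2^{-j\bar\gamma})$ on $I$. Let $a_\psi$ be its value at
the center of $I$. By \eqref{eq:Pig}, $a_\psi\asymp1$ when $j_1$ is large. As
$\ip{\pi_I}\psi=0$, we conclude that
\[
 \bigl|\ip{gu_U}\psi-a_\psi\ip f\psi\bigr|
 \lesssim2^{-j\bar\gamma}\norm{f-\pi_I}_I+2^{-j\gamma}\norm{u_U}_I .
\]
Each cube $I$ serves boundedly many wavelets, and these cubes have bounded
overlap. Squaring and summing proves both inequalities.
\end{proof}

We next show that \eqref{eq:envelope} implies
\begin{equation}\label{eq:E-bound}
 \Ec_j\lesssim B\bigl\{2^{-j\bar\gamma}(2^{-jt}+\varrho)+\delta^s2^{-\eta(J-j)}\bigr\},
 \qquad j\le J.
\end{equation}
In view of \eqref{eq:e-bound}, two terms need attention. The first is
$2^{-j\gamma}2^{-i(j)t}$ when $i(j)<j$. Put $\gamma'=\min\{\gamma,\gamma_*(t)\}$.
Then $h^t\delta^{\gamma'}\le\delta^s$, by \eqref{eq:balance} and the inequality
$\lambda^t=(\delta_n^\circ)^{s-\gamma_*(t)}\le\delta^{s-\gamma_*(t)}$. Also
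$\gamma'\le t/2-2st/d\le\vartheta t-s^2/d$. Therefore
\[
 2^{-j\gamma}2^{-i(j)t}\lesssim2^{-j\gamma'}h^t2^{-\vartheta t(J-j)}
 \lesssim h^t\delta^{\gamma'}2^{(\gamma'-\vartheta t)(J-j)}
 \le\delta^s2^{-\eta(J-j)}.
\]
The second term is $2^{-j\gamma}\lambda^{t+\gamma}$, which occurs only when
$j>i_n$ and $h=\lambda$. Since
$\lambda^2=(\delta_n^\circ)^{1+4s/d}\le\delta^{1+4s/d}$, it is at most
\[
 \lambda^{t+2\gamma}\le\lambda^t\delta^{\gamma+4s\gamma/d}
 \le\delta^{s+4s\gamma/d}\lesssim\delta^s2^{-\eta J}.
\]
This proves \eqref{eq:E-bound}.

If $f\in\F_t(M)$, then \eqref{eq:envelope} holds with $\varrho=0$ and
$B\lesssim1$. Property (a) follows from \eqref{eq:E-bound} and
Lemma~\ref{lem:compare}.

For (b), let $f\in\F_s(M)$ and put $N'=\sup_{j\ge J_0}\normtwo{Q_jf}/\tau_j$. The
ratios with $j>J$ are at most $M$, and those with $j<j_1$ are at most
$2^{j_1\beta_+}$. In particular $N'<\infty$. By \eqref{eq:W2}, the bound
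\eqref{eq:envelope} holds with $\varrho=K_0\delta^s$ and $B\lesssim1+N'$.

For $j\le J$ we have $\delta^s\lesssim2^{j\bar\gamma/2}\tau_j$. Indeed, if
$jt\le Js$, then $\delta^s\lesssim2^{-jt}$. Otherwise $j\ge Js/\beta_+$, and so
$\eta J\le j\bar\gamma/2$. Lemma~\ref{lem:compare} and \eqref{eq:E-bound} now
give
\[
 \frac{\normtwo{Q_jf}}{\tau_j}\le C_1\frac{|\mu_j|}{\tau_j}
 +C_1(1+N')\bigl(K_02^{-j\bar\gamma/2}+K_0^{-1}\bigr),\qquad j_1\le j\le J,
\]
where $C_1\ge1$ does not depend on $K_0$ or $j_1$. Take $K_0=4C_1$, and then take
$j_1$ so large that $C_1K_02^{-j_1\bar\gamma/2}\le1/4$. The last term is at most
$(1+N')/2$ and can be absorbed. Hence $N'\lesssim1+\max_j|\mu_j|/\tau_j$. Summing
the bounds $\normtwo{Q_if}\le N'\tau_i$ over $i\ge j$ gives
$\Nc_t(f)\lesssim N'$. This proves (b) and completes the proof of
Proposition~\ref{prop:test}. \qed

\begin{remark}\label{rem:known}
If $g\in\G_0$ is known, averages of $Y\psi(X)/g(X)$ estimate the wavelet
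coefficients of $f$ without bias, with covariance of operator norm $O(1/n)$. Let
$\mu_j$ be the level-$j$ coefficient vector, so that $\nu_j^2\asymp2^{jd/2}/n$.
Then (a)--(c) hold for $\delta=\delta_n^\circ$ and the numbers $\tau_j$ above,
with any small $\eta>0$. The rates \eqref{eq:classical} follow.
\end{remark}

\subsection{The gradient under a rough design}\label{sec:gradient}

\begin{proposition}\label{prop:gradient}
If $\gamma=0$ and $\kappa=1<s$, then Theorem~\ref{thm:main}\textup{(ii)} holds
with $\bar\delta_n(t)$ replaced by
$\delta=\max\{\delta_n^\circ,\ n^{-2(t+1)/(4s+d+2ds)}\}$.
\end{proposition}

\begin{proof}
With $h=\min\{\lambda,\delta^s\lambda^{1-t}\}$, the second inequality in
\eqref{eq:balance} still holds. Let $\tau_i=2^{-it}$ for $i\le i_n$, and
$\tau_i=2^{-i_n(t-1)-i}$ for $i>i_n$. Since $t\ge s>1$, Lemma~\ref{lem:bias}
gives $e_i\lesssim\tau_i$ on $\F_t(M)$. Let $i^*$ be the largest $i\le J$ with
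$\tau_i\ge\delta^s$, so that $2^{-i^*}\gtrsim h$. The argument of
Section~\ref{sec:rough} now proves Proposition~\ref{prop:test} with $\tau_j$ in
place of $2^{-jt}$ in \eqref{eq:N}. If $i^*=J$, the tails beyond $i^*$ are
$O(\delta^s)$ because $f\in\F_s(M)$. Finally, \eqref{eq:bk} remains valid, since
\[
 \sum_{i_n<j\le J}2^{2j}\tau_j^2\lesssim\lambda^{2(t-1)}\log n\lesssim\eps_n(t)^2 .
\]
The rest of Section~\ref{sec:assembly} is unchanged.
\end{proof}

To interpret this, fix $1<s<t$ and let $d$ be large. Consider the ratio
$(t-1)/(s-1)$ of the two smoothness indices of the gradient. With a known design,
adaptation is possible when the ratio is below $2$. With an unknown rough design,
it is possible below $4/3$ by Proposition~\ref{prop:gradient}, and impossible
above $2(t+1)/(t+2)$ by Theorem~\ref{thm:main}(i). The last two bounds agree in
the limit $t\downarrow1$.

\section{Sharpness}\label{sec:sharpness}

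Fix $p_0\in(0,1/2)$ with $2^{J_0\beta_+}p_0\le M/2$. Fix a nonzero
$\Psi\in C_c^\infty((0,1)^d)$ that is orthogonal to $\Pc_L$ and satisfies
$|\Psi|\le1$. For a dyadic cube $E$, let $\Psi_E$ be the copy of $\Psi$ obtained
by mapping the unit cube onto $E$, without changing its height. If $E$ ranges
over the dyadic cubes of side $\ell=2^{-J}$, then the Cauchy--Schwarz inequality
and Lemma~\ref{lem:wavelet} give
\begin{equation}\label{eq:detect}
 \Bigl(\sum_E\ell^{-d}\ip F{\Psi_E}^2\Bigr)^{1/2}\lesssim\omega_J(F)
 \lesssim\min\bigl\{\normtwo F,\ \ell^\kappa\normk F\bigr\}.
\end{equation}
Consider also a sum of smooth bumps supported in distinct dyadic cubes of side
$\ell$, each of height $a\ell^u$, whose rescaled shapes have uniformly bounded
derivatives. Its $C^u$ norm is $O(a)$. For $u\in[s,\beta_+]$, its
$\mathbb B^u_{2,\infty}$ norm is then $O(a)$ as well.

\subsection{Two indistinguishable priors}

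\begin{proposition}\label{prop:priors}
Let $t\in(s,\beta_+]$, $\delta=\delta_n(t)$, and
$J=\lceil\log_2(1/\delta)\rceil$. For all small $a>0$ and all large $n$, there
are finitely supported priors $\mathsf H_0$ on $\F_t(M)\times\G_\gamma$ and
$\mathsf H_1$ on $\F_s(M)\times\G_\gamma$ with the following properties. The
induced laws of the sample are at total variation distance $O(a^2)$, and
$\omega_J(f)\gtrsim a^2\delta^s$ on the support of $\mathsf H_1$.
\end{proposition}

\begin{proof}
Put $\ell=2^{-J}$, and call the dyadic cubes of side $\ell$ \emph{small}. Attach
independent uniform signs $\theta_E$ to them.

If $\gamma\ge\gamma_*(t)$, then $\delta=\delta_n^\circ$ and the classical
construction suffices; compare \cite[Theorem~5.1]{AL}. Take $g=1$. Let $f=p_0$
under $\mathsf H_0$, and let $f=p_0+a\ell^s\sum_E\theta_E\Psi_E$ under
$\mathsf H_1$. The bound on $\omega_J(f)$ follows from \eqref{eq:detect}. With
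$\theta'$ an independent copy of $\theta$, the $\chi^2$ divergence satisfies
\[
 1+\chi^2=\Ep\Bigl(1+\frac{a^2\ell^{2s+d}\normtwo\Psi^2}{p_0(1-p_0)}
 \sum_E\theta_E\theta_E'\Bigr)^n
 \le\exp(C_1a^4n^2\ell^{4s+d})=1+O(a^4).
\]

Now assume that $\gamma<\gamma_*(t)$. Choose a dyadic number
$h\asymp\delta^{(s-\gamma)/t}$. Then
\begin{equation}\label{eq:lower-scales}
 \ell/h\to0,\qquad nh^d\to0,\qquad n^4h^{2d}\delta^{4s+d}\asymp1 .
\end{equation}
Set $A=ah^t$ and $b=a\ell^\gamma$, so that $Ab\asymp a^2\delta^s$.

\emph{The priors.} Partition $\X$ into dyadic \emph{cells} of side $h$. In each
cell fix two distinct dyadic subcubes $D_1,D_2$ of side $h/2$. Let $D_e'$ be the
cube of side $h/4$ concentric with $D_e$. Let $\chi_e$ be a rescaled copy of a
fixed smooth bump, with values in $[0,1]$, that is supported in the interior of
$D_e$ and equals one on $D_e'$. Put
\[
 W_e=\sum_{E\subset D_e'}\theta_E\Psi_E,\qquad e\in\{1,2\},
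\]
where the sum is over small cubes. Independently in each cell, draw a uniform
index $e\in\{1,2\}$ and a uniform sign $\xi$, and define on that cell
\begin{equation}\label{eq:priors}
 g=1+bW_{e'},\qquad f=p_0+\frac{A\xi\chi_e}{g},\qquad
 e'=\begin{cases}3-e&\text{under }\mathsf H_0,\\ e&\text{under }\mathsf H_1.\end{cases}
\end{equation}

Since $\int\Psi=0$, every cell has $g$-mass exactly $h^d$. For small $a$ we have
$g\in\G_\gamma$ and $0\le f\le1$. Under $\mathsf H_0$, $g=1$ on the support of
$\chi_e$. Thus $f=p_0+A\xi\chi_e$ on each cell, and $f\in\F_t(M)$. Under
$\mathsf H_1$, $\chi_e=1$ on the support of $W_e$, so that
\[
 f=p_0+A\xi\chi_e-Ab\,\xi\,\frac{W_e}{1+bW_e}.
\]
The last term is a sum of bumps of height $O(a^2\ell^s)$ on small cubes. Their
shapes $\pm\Psi/(1\pm b\Psi)$ have uniformly bounded derivatives, so
$f\in\F_s(M)$. For each small cube $E\subset D_e'$,
\[
 |\ip f{\Psi_E}|=Ab\,\ell^d\int\frac{\Psi^2}{1+b\theta_E\Psi}\gtrsim Ab\,\ell^d .
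\]
These cubes fill a fraction $4^{-d}$ of $\X$. By \eqref{eq:detect},
$\omega_J(f)\gtrsim Ab\asymp a^2\delta^s$.

\emph{One cell.} The cell labels of the observations are uniform and independent
of all the prior variables. Given the labels, the data in different cells are
independent. Consider a cell with $k$ observations. As reference law for one
observation, take $X$ uniform on the cell and $Y$ an independent
Bernoulli$(p_0)$ variable. With $\sigma(y)=(y-p_0)/\{p_0(1-p_0)\}$, the
conditional density of an observation is
\[
 g(x)\{1+\sigma(y)(f(x)-p_0)\}=1+bW_{e'}(x)+\sigma(y)A\xi\chi_e(x).
\]
It is at least $1/2$ for small $a$. For $S\subset\{1,\dots,k\}$, define
\[
 \Xi_e(S)=\Ep_\xi\prod_{i\in S}A\xi\chi_e(x_i),\qquad
 \Gamma_e(S)=\Ep_\theta\prod_{i\in S}\{1+bW_e(x_i)\}.
\]
Let $\mathcal L_0$ and $\mathcal L_1$ be the two mixture densities of the $k$
observations. Expanding the product over $i$ and averaging over $e$, $\xi$, and
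$\theta$ gives
\begin{equation}\label{eq:factor}
 \mathcal L_1-\mathcal L_0=\frac12\sum_S\Bigl(\prod_{i\in S}\sigma(y_i)\Bigr)
 \{\Xi_1(S)-\Xi_2(S)\}\{\Gamma_1(S^c)-\Gamma_2(S^c)\}.
\end{equation}

The difference $\Xi_1(S)-\Xi_2(S)$ vanishes if $|S|\le1$, and otherwise its
absolute value is at most $A^2$. Next, expand $\Gamma_e(S^c)-1$ in powers of $b$.
The linear terms have mean zero. All terms have mean zero unless two points of
$S^c$ lie in the same small cube. Hence $\Gamma_1(S^c)-\Gamma_2(S^c)$ vanishes
in the absence of such a pair, and its absolute value is at most $2^{k+1}b^2$.

It follows that $\mathcal L_1=\mathcal L_0$ if $k\le3$. For $k\ge4$, we have
$|\mathcal L_1-\mathcal L_0|\le C_1^kA^2b^2$, and the difference vanishes outside
an event of reference probability at most $k^2(\ell/h)^d$. Since
$\mathcal L_0\ge2^{-k}$, the squared Hellinger distance in this cell is at most
\[
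 C_2^kA^4b^4(\ell/h)^d\,\1\{k\ge4\}.
\]

\emph{The full sample.} Squared Hellinger distance is subadditive over
independent cells. A given cell contains $k$ observations with probability at
most $(nh^d)^k/k!$. Averaging over the labels and using
\eqref{eq:lower-scales}, we bound the squared Hellinger distance between the two
laws of the sample by
\[
 h^{-d}A^4b^4(\ell/h)^d\sum_{k\ge4}\frac{(C_2nh^d)^k}{k!}
 \lesssim n^4h^{2d}\ell^d(Ab)^4\asymp a^8 .
\]
The total variation distance is therefore $O(a^4)$.
\end{proof}

\subsection{Consequences for tests and confidence sets}

Let $f$ be in the support of $\mathsf H_1$, and let $F\in\B_t(M')$ with $M'$
fixed. Then $\omega_J(F)\lesssim M'\delta^t=o(\delta^s)$. Since $\omega_J$ is a
seminorm, \eqref{eq:detect} gives, for large $n$,
\begin{equation}\label{eq:separation}
 \normtwo{f-F}\ge c_1a^2\delta_n(t)^s,\qquad
 \normk{f-F}\ge c_1a^2\delta_n(t)^{s-\kappa}.
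\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:test}\textup{(i)}]
Take $c_0=c_1a^2$. By \eqref{eq:separation}, $\mathsf H_1$ is supported on the
alternative. Every test then has risk at least $1-O(a^2)$, which exceeds
$1-\alpha$ for small $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
Both terms in the rate are fixed powers of $n$, so we may treat them separately.

We begin with $\delta_n(t)^{s-\kappa}$. We may assume that $t>s$, because
$\delta_n(s)^{s-\kappa}\le\eps_n(s)$. Let $p_n$ be the supremum over
$\F_t(M)\times\G_\gamma$ of
$\Pp\{\diam(C_n)\ge c_1a^2\delta_n(t)^{s-\kappa}\}$. Consider the test that
rejects when $C_n$ contains a regression function from the support of
$\mathsf H_1$. Its error under $\mathsf H_1$ is at most $\alpha+o(1)$. By
\eqref{eq:separation}, its error under $\mathsf H_0$ is at most
$\alpha+p_n+o(1)$. Thus $\liminf p_n\ge1-2\alpha-O(a^2)$, which exceeds $\alpha'$
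for small $a$.

The term $\eps_n(t)$ is the usual estimation bound. Take $g=1$, a dyadic
$\ell\asymp n^{-1/(2t+d)}$, and the functions
$p_0+a\ell^t\sum_E\theta_E\Psi_E\in\F_t(M)$. By the Varshamov--Gilbert lemma and
\eqref{eq:detect}, at least $\exp(c_2\ell^{-d})$ of them are pairwise
$c_3a\eps_n(t)$-separated in $H^\kappa$. The Kullback--Leibler divergences
between their sample laws are $O(na^2\ell^{2t})=O(a^2\ell^{-d})$. By Fano's
inequality, every rule for identifying the true member has average error at least
$1-O(a^2)-o(1)$; see \cite[Chapter~2]{Tsybakov}. A set that covers the truth and
has diameter below $c_3a\eps_n(t)$ identifies it. For some member, the diameter
is therefore at least $c_3a\eps_n(t)$ with probability at least
$1-\alpha-O(a^2)-o(1)$. For small $a$, the limit inferior of this bound exceeds
$\alpha'$.
\end{proof}

\appendix

\section{Wavelet background and notation}\label{app:wavelets}

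We use a tensor-product Cohen--Daubechies--Vial basis on $\X$ whose elements are
of class $C^L$ and whose wavelets have more than $4L$ vanishing moments; see
\cite{CDV} and \cite[Section~4.3]{GN}. The level-$j$ scaling functions and
wavelets have supports of diameter $O(2^{-j})$ with bounded overlap. Their
derivatives of order $L$ are $O(2^{j(L+d/2)})$. Each $P_j$ reproduces
$\Pc_{4L}$, and each wavelet is orthogonal to $\Pc_{4L}$.

Choose the integer $R_0$ so large that the following holds for every dyadic cube
$E$ of side $2^{-j}$: some cube of $\Uc_j$ contains $E$ and the supports of all
level-$j$ scaling functions and wavelets that meet $E$. The coarse level $J_0$ is
taken large enough for the boundary construction and for $2^{J_0}\ge R_0$.

\begin{lemma}\label{lem:wavelet}
For $F\in L^2(\X)$ and $j\ge J_0$,
\begin{gather}
 \normtwo{F-P_jF}\lesssim\omega_j(F)\lesssim\normtwo F,\label{eq:W1}\\
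 \omega_j(F)\lesssim2^{-jL}\normtwo{P_{J_0}F}
 +\sum_{i\ge J_0}\min\{1,2^{(i-j)L}\}\normtwo{Q_iF}.\label{eq:W2}
\end{gather}
Consequently, uniformly over $t\in[s,\beta_+]$,
\[
 \omega_j(F)\lesssim2^{-jt}\norm F_{\mathbb B^t_{2,\infty}},\qquad
 \omega_j(F)\lesssim2^{-j\kappa}\normk F,\qquad
 \norm F_{\mathbb B^t_{2,\infty}}\lesssim\norm F_{C^t}.
\]
\end{lemma}

\begin{proof}
Let $E$ be a dyadic cube of side $2^{-j}$, and let $U\in\Uc_j$ be the cube
described above. For $p\in\Pc_L$, put $F_0=(F-p)\1_U$. On $E$ we have
$F-P_jF=F_0-P_jF_0$. Hence $\norm{F-P_jF}_E\le\norm{F-p}_U$. Each $U$ is used for
at most $R_0^d$ cubes $E$, which gives the first inequality in \eqref{eq:W1}. The
second follows from bounded overlap.

If $F$ lies in the range of $P_{i+1}$, then the Bramble--Hilbert lemma on each
cube and the derivative bounds for the basis give
\[
 \omega_j(F)\lesssim2^{-jL}\normtwo{\nabla^LF}\lesssim2^{(i-j)L}\normtwo F .
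\]
Apply this bound or \eqref{eq:W1} to each term of the wavelet expansion to obtain
\eqref{eq:W2}. The first two consequences follow by summing geometric series,
except that \eqref{eq:W1} is used when $\kappa=0$. For the third, Taylor's
theorem gives $\omega_j(F)\lesssim2^{-jt}\norm F_{C^t}$, and \eqref{eq:W1} gives
$\normtwo{Q_jF}\lesssim\omega_j(F)$.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{AL} P.~M. Aronow and P.~Lopatto, \emph{Adaptive confidence sets for
binary regression without design smoothness}, arXiv:2608.01309, 2026.

\bibitem{ALvar} P.~M. Aronow and P.~Lopatto, \emph{Nearly-minimax variance
estimation under rough random design}, arXiv:2607.13170, 2026.

\bibitem{BullNickl} A.~D. Bull and R.~Nickl, \emph{Adaptive confidence sets in
$L^2$}, Probab. Theory Related Fields \textbf{156} (2013), 889--919.

\bibitem{CaiLow} T.~T. Cai and M.~G. Low, \emph{Adaptive confidence balls},
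Ann. Statist. \textbf{34} (2006), 202--228.

\bibitem{CDKS} C.~L. Canonne, I.~Diakonikolas, D.~M. Kane, and A.~Stewart,
\emph{Testing conditional independence of discrete distributions}, Proc. 50th
ACM Symposium on Theory of Computing, 2018.

\bibitem{Carpentier} A.~Carpentier, \emph{Testing the regularity of a smooth
signal}, Bernoulli \textbf{21} (2015), 465--488.

\bibitem{CCK} X.~Chen, T.~Christensen, and S.~Kankanala, \emph{Adaptive
estimation and uniform confidence bands for nonparametric structural functions
and elasticities}, arXiv:2107.11869.

\bibitem{CDV} A.~Cohen, I.~Daubechies, and P.~Vial, \emph{Wavelets on the
interval and fast wavelet transforms}, Appl. Comput. Harmon. Anal. \textbf{1}
(1993), 54--81.

\bibitem{DR} N.~Deo and T.~Randrianarisoa, \emph{On adaptive confidence sets for
the Wasserstein distances}, Bernoulli \textbf{29} (2023).

\bibitem{DW} M.~Derezi\'nski and M.~K. Warmuth, \emph{Unbiased estimates for
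linear regression via volume sampling}, Advances in Neural Information
Processing Systems \textbf{30}, 2017.

\bibitem{DMRW} E.~Dobriban, R.~Mukherjee, J.~M. Robins, and Z.~Wang,
\emph{Improved variance estimation in homoskedastic nonparametric random-design
regression via a two-scale approach}, arXiv:2609.08783, 2026.

\bibitem{GN} E.~Gin\'e and R.~Nickl, \emph{Mathematical foundations of
infinite-dimensional statistical models}, Cambridge University Press, 2016.

\bibitem{HouLi} Y.~Hou and Z.~Li, \emph{Minimax rates for pointwise CATE
estimation: the role of design smoothness}, arXiv:2610.18623, 2026.

\bibitem{IS} Yu.~I. Ingster and T.~Sapatinas, \emph{Minimax goodness-of-fit
testing in multivariate nonparametric regression}, Math. Methods Statist.
\textbf{18} (2009), 241--269.

\bibitem{JLL} A.~Juditsky and S.~Lambert-Lacroix, \emph{Nonparametric confidence
set estimation}, Math. Methods Statist. \textbf{12} (2003), 410--428.

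\bibitem{MS} R.~Mukherjee and S.~Sen, \emph{Optimal adaptive inference in random
design binary regression}, Bernoulli \textbf{24} (2018), 699--739;
arXiv:1512.03479.

\bibitem{RTLV} J.~Robins, E.~Tchetgen Tchetgen, L.~Li, and A.~van der Vaart,
\emph{Semiparametric minimax rates}, Electron. J. Stat. \textbf{3} (2009),
1305--1321.

\bibitem{RvdV} J.~Robins and A.~van der Vaart, \emph{Adaptive nonparametric
confidence sets}, Ann. Statist. \textbf{34} (2006), 229--253.

\bibitem{Tsybakov} A.~B. Tsybakov, \emph{Introduction to nonparametric
estimation}, Springer, 2009.

\end{thebibliography}
}

\end{document}
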